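\documentclass[leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}_\kappa}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stack}{\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Shared inner iterations and the high-accuracy complexity of a partial generalized singular value decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

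\begin{document}
\maketitle

\begin{abstract}
The usual cost bounds for inner-outer methods for the generalized singular value decomposition (GSVD) of $(A,B)$ multiply an inner cost by an outer cost. We construct one recurrence that solves several correction equations with different shifts at once, using only products with $A$, $B$ and their adjoints. Let $\kappa\ge2$ bound the condition number of the stacked matrix, and let a known window of the spectrum be isolated by an angular gap $\gamma\le1/100$. If the window holds $\ell$ simple, mutually separated values, then as $\eps\to0$ their vectors cost $\Theta(\kappa(\ell+1/\gamma)\log(1/\eps))$ products in the worst case, apart from a start-up term polylogarithmic in the dimension. In complex arithmetic the leading constant is determined as $\ell\gamma\to\infty$: each component costs one least squares solve with the stacked matrix. Projecting one vector onto the window, whatever it holds, costs $\Theta(\kappa\gamma^{-1}\log(1/\eps)+\kappa\log(1/\gamma)\log^2(1/\eps))$ products when $\eps$ is below a fixed power of $\gamma/\kappa$. An analytic function of the pair can be applied with linear convergence if and only if it is rational. All results assume exact arithmetic, and the lower bounds hold for all adaptive randomized algorithms.
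\end{abstract}

\noindent{\bf Key words.} Generalized singular value decomposition, Jacobi--Davidson method, correction equation, inner iteration, spectral projector, matrix-vector complexity

\smallskip
\noindent{\bf AMS subject classifications.} 65F15, 65F10, 65F60, 68Q17

\section{Introduction}\label{sec:1}
The generalized singular value decomposition (GSVD) goes back to Van Loan \cite{vanloan} and to Paige and Saunders \cite{paige}. Let $A\in\F^{m\times n}$ and $B\in\F^{p\times n}$ with $\F=\mathbb R$ or $\mathbb C$, and suppose that $M=A^HA+B^HB$ is positive definite. There are $M$-orthonormal vectors $x_1,\dots,x_n$ and angles $\phi_j\in[0,\pi/2]$ such that
\begin{equation}\label{defZ}
Zx_j=\sin^2\!\phi_j\;x_j,\qquad Z=M^{-1}A^HA .
\end{equation}
The $x_j$ are the right generalized singular vectors, and $\sigma_j=\tan\phi_j$ are the generalized singular values. The left vectors of a nontrivial component are the normalizations of $Ax_j$ and $Bx_j$. We want the $\ell$ components whose angles lie in a window around a target. Write $\gamma$ for the gap between the window and the other angles, $\kappa$ for a bound on the condition number of $\stack$, and $L=\log(1/\eps)$ for the accuracy $\eps$.

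Zha \cite{zha} computes extreme components by joint bidiagonalization, which is a Lanczos process for $Z$; see \cite{fang} for a recent development. Every step contains a least squares problem with $\stack$. A Krylov subspace of $Z$ approximates several distinct components simultaneously, much as in \cite{mmm}, and its dimension need only be of order $L/\gamma$ as $\eps\to0$. But each step costs order $\kappa L$ products, which gives $\kappa L^2/\gamma$ in total. Relaxing the inner tolerance as in \cite{simoncini} does not change this order. Contour integral methods \cite{polizzi,hale} also lead to $L^2$ when their linear systems are solved iteratively.

Hochstenbach \cite{hochstenbach} gives a Jacobi--Davidson (JD) method for the GSVD. Huang and Jia \cite{huangjia} give a cross-product free one, and later harmonic variants \cite{harmonic}. Their correction equations need only modest accuracy, following the one-step analysis in \cite{jiali}. However, the components are found one after another, and each has its own inner iterations. The condition number bound in \cite[Theorem 3.1]{huangjia} and the usual MINRES estimate give order $\kappa^2/{\rm gap}$ products per digit for each interior value of moderate size. In many of the experiments in \cite{huangjia} the inner iteration count grows roughly linearly with $\ell$. Other methods for extreme components are in \cite{zwaan,shan}. For the largest eigenvalues of a definite pencil, the accelerated bound of Allen-Zhu and Li \cite{allenzhu} is again a product of $\ell$, an inner factor and a gap factor.

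These results leave open how much of the inner work is really necessary. Systems that differ by multiples of the identity share a Krylov subspace \cite{frommer}. Correction equations differ by multiples of $M$, and this property is lost unless one solves with $M$; see \cite[Section 7.4]{survey} for recycling techniques in that situation. As for lower bounds, Derezi\'nski, Epperly and Meyer \cite{dem} prove that one linear system needs order $\kappa L$ products, even with randomization.

In this paper we show that the correction equations can share their inner iteration. For $\ell$ simple, separated values in a known window, we obtain a JD type algorithm whose cost as $\eps\to0$ has the order
\[
\kappa\,(\ell+1/\gamma)\,L .
\]
Thus the gap is paid for once, not once per component, and no factor $L^2$ appears. We prove that this order is optimal. In complex arithmetic the coefficient of $\ell$ is optimal as well.

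We also treat the projection of a vector onto the window, which is the basic operation when the components are too many to be computed individually. For $\eps$ below a fixed power of $\gamma/\kappa$, its worst-case cost has the order
\[
\kappa L/\gamma+\kappa L^2\log(1/\gamma).
\]
Here no algorithm avoids $L^2$, even for $\kappa=2$, but $L^2$ need not be multiplied by $1/\gamma$.

Section~\ref{sec:2} states the problems and the main results. Section~\ref{sec:3} develops the shared inner iteration, and Section~\ref{sec:4} derives the algorithms from it. Section~\ref{sec:5} proves the lower bounds, and Section~\ref{sec:6} concludes the paper.

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_M$ for the $M$-norm. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{The computational problems and main results}\label{sec:2}
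For $\kappa\ge2$, set
\[
\delta=\frac{\kappa-1}{\kappa+1}\in[\tfrac13,1),\qquad c_\kappa=\frac1{\log(1/\delta)}\in[0.45\kappa,\,0.5\kappa].
\]
Let $\PP$ be the class of pairs for which the singular values of $\stack$ lie in $[1-\delta,1+\delta]$. Any pair whose stacked matrix has condition number at most $\kappa$ can be scaled into $\PP$. The Chebyshev bound for one least squares solve with $\stack$ is $c_\kappa L$ iterations, to leading order.

An algorithm \emph{takes $T$ steps} if it performs at most $T$ products of each of $A,B,A^H,B^H$ with vectors over $\F$. It has no other access to the pair. It may be adaptive and randomized, and all its other operations are free and exact. It \emph{solves} a problem if it succeeds with probability at least $0.9$ on every admissible input.

A closed interval $\I\subset[0,\pi/2]$ is a \emph{$\gamma$-isolated window} if every angle outside $\I$ has distance at least $\gamma$ from $\I$. We always assume $0<\gamma\le1/100$. In both problems below, $(A,B)\in\PP$, and the parameters and a $\gamma$-isolated window $\I$ are given.

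\begin{itemize}
\item \emph{Partial GSVD.} The window contains exactly $\ell$ angles $\phi_1,\dots,\phi_\ell$, with mutual distances at least $\vartheta>0$. Find $\tilde x_i$ with $\sin\angle(\tilde x_i,x_i)\le\eps$ for $i=1,\dots,\ell$.
\item \emph{Projection.} Given $b$, find $z$ with $\|z-\Pi b\|\le\eps\|b\|$, where $\Pi=\sum_{\phi_j\in\I}x_jx_j^HM$. The number and multiplicities of the angles in $\I$ are arbitrary.
\end{itemize}

\begin{theorem}\label{thm:gsvd}
Fix $\kappa$, $\gamma$, $\ell$ and $0<\vartheta\le\gamma/\ell$. The constants in $\OO(\cdot)$ may depend on these four parameters. For all sufficiently small $\eps$ the following hold.

{\rm(i)} For $\F=\mathbb C$, the partial GSVD problem can be solved in
\begin{equation}\label{upper}
c_\kappa\Bigl(\sqrt\ell+\frac{C}{\sqrt\gamma}\Bigr)^2L+\OO(\log^2n+\log^2L)
\end{equation}
steps. For $\F=\mathbb R$, twice this number suffices.

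{\rm(ii)} For either field, an algorithm that solves the problem for all $n\le L^4$ needs, in the worst case, at least
$\max\{c_\kappa\ell,\,c\kappa/\gamma\}\,L-\OO(\log L)$ steps.
\end{theorem}

For $\F=\mathbb C$, the ratio of the two coefficients of $L$ tends to one as $\ell\gamma\to\infty$. The separation $\vartheta$ enters only the lower order term.

\begin{theorem}\label{thm:proj}
There is an absolute constant $C_0$ such that, for $\eps\le(\gamma/\kappa)^{C_0}$, the worst-case number of steps needed for the projection problem lies between $c$ and $C$ times
\begin{equation}\label{projcost}
\kappa L/\gamma+\kappa L^2\log(1/\gamma).
\end{equation}
The upper bound is attained by a deterministic algorithm for every $n$ and every $\eps\le\gamma/\kappa$. The lower bound holds already for $n\le(\kappa L/\gamma)^C$.
\end{theorem}

\begin{theorem}\label{thm:rational}
Fix $\kappa\ge2$. Let $f$ be holomorphic in a connected neighborhood of $[0,1]$ and real on $[0,1]$. Let $T_f(\eps)$ be the least number of steps in which $f(Z)b$ can be computed with error $\eps\|b\|$ for all $b$ and all pairs in $\PP$ of all dimensions. As $\eps\to0$, the ratio $T_f(\eps)/L$ is bounded if $f$ is rational and tends to infinity otherwise.
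\end{theorem}

If solves with $M$ were free, polynomial approximation would make this ratio bounded for every such $f$.

\section{The shared inner iteration}\label{sec:3}
For $v\in\mathbb C$, define
\[
K(v)=(1+v)^2A^HA+(1-v)^2B^HB=Mq_v(Z),
\]
where
\[
q_v(\sin^2\phi)=1-2v\cos2\phi+v^2=(v-e^{2\ii\phi})(v-e^{-2\ii\phi}).
\]
Then $K(0)=M$, and $K(v)$ is singular exactly on $\Sigma=\{e^{\pm2\ii\phi_j}\}$. For $\psi\in[0,\pi/2]$ we have
\begin{equation}\label{Kshift}
K(e^{2\ii\psi})=4e^{2\ii\psi}(A^HA-\sin^2\!\psi\,M),\qquad
\dist(e^{2\ii\psi},\Sigma)\ge\min_j|\psi-\phi_j| .
\end{equation}

To solve systems with $K(v_1),\dots,K(v_\ell)$, we build a matrix function that is holomorphic and invertible in the unit disc. It is a multiple of $I$ at the origin and a multiple of $K(v_i)$ at a point $\rho_i$. Each Taylor coefficient of the solution then costs one step, and summing the series at $\rho_i$ solves the $i$-th system.

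For one system, this is the idea of the Euler methods of Niethammer and Varga \cite{niethammer}. Taylor expansions of parameterized systems are used in \cite{jarlebring}, with solves at the expansion point. The interpolation of right-hand sides that we use later is in the spirit of \cite{datta}.

\subsection{A family of invertible matrices}
Let $|v_0|=1$ and $0<a\le1/50$ satisfy
\begin{equation}\label{adist}
\dist(v_0,\Sigma)\ge100a .
\end{equation}
For ${\rm Re}\,u\ge a/2$, define
\[
y(u)=u-\frac{a^2}{u},\qquad v(u)=\frac{v_0}{(1+y(u))^4},\qquad h(u)=\Bigl(\frac{u}{u+30}\Bigr)^4,
\]
and let
\[
F(\xi,u)=(1-\delta^2)^2\xi\,I+(\delta-\xi)(1-\delta\xi)\,K(v(u)).
\]
Note that $F(\delta,u)=\delta(1-\delta^2)^2I$ and $F(0,u)=\delta K(v(u))$.

\begin{lemma}\label{lem:inv}
Let $(A,B)\in\PP$ satisfy \eqref{adist}. Then $v(u)$ has no pole in ${\rm Re}\,u\ge a/2$. For such $u$ and $|\xi|\le|h(u)|$, the matrix $F(\xi,u)$ is invertible and
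\[
\|F(\xi,u)^{-1}\|\le C\kappa^2a^{-4}(1-|\xi|)^{-2}.
\]
\end{lemma}

\begin{proof}
If $|u|\le2a$, then $|y|\le5a/2\le1/20$. Hence $|v-v_0|\le4|y|(1-|y|)^{-5}\le13a$, and $\dist(v,\Sigma)\ge87a\ge|u|^2$. If $|u|\ge2a$, then ${\rm Re}\,y=(1-a^2/|u|^2){\rm Re}\,u\ge0$ and $|y|\ge3|u|/4$. Hence $|v|\le(1+|u|^2/2)^{-2}$ and $1-|v|\ge|u|^2/(2+|u|^2)$. In both cases $1+y\ne0$, and we obtain
\begin{equation}\label{vbounds}
\dist(v,\Sigma)\ge\frac{|u|^2}{27}\quad\text{for }|u|\le5,\qquad
|v|\le\frac4{|u|^4}\quad\text{for }|u|\ge5 .
\end{equation}

Put $\widehat Z=M^{-1/2}A^HAM^{-1/2}$ and
\[
\widehat F=M^{-1/2}FM^{-1/2}=(1-\delta^2)^2\xi M^{-1}+(\delta-\xi)(1-\delta\xi)q_v(\widehat Z).
\]
The eigenvalues of $(1-\delta^2)^2M^{-1}$ lie in $[(1-\delta)^2,(1+\delta)^2]$.

Let $|u|\le5$. Then $|\xi|\le(|u|/30)^4\le1/6$, so $|(\delta-\xi)(1-\delta\xi)|\ge1/8$. The matrix $q_v(\widehat Z)$ is normal, and its eigenvalues have modulus at least $\dist(v,\Sigma)^2$. By \eqref{vbounds},
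\[
\sigma_{\min}(\widehat F)\ge\Bigl(\frac1{8\cdot27^2}-\frac4{30^4}\Bigr)|u|^4\ge10^{-4}(a/2)^4 .
\]

Let $|u|\ge5$. The matrix $\Gamma=\bigl((1+\delta^2)I-(1-\delta^2)^2M^{-1}\bigr)/(2\delta)$ is Hermitian with $\|\Gamma\|\le1$, and
\[
\widehat F=\delta(I-2\xi\Gamma+\xi^2I)+(\delta-\xi)(1-\delta\xi)\bigl(q_v(\widehat Z)-I\bigr).
\]
The first term is normal, with eigenvalues $\delta(1-\xi e^{\ii\chi})(1-\xi e^{-\ii\chi})$ for real $\chi$. Its smallest singular value is thus at least $(1-|\xi|)^2/3$. The second term has norm at most $12|v|\le48/|u|^4$. Since $|u+30|^2\ge|u|^2+30^2$ and $|u+30|\le7|u|$,
\[
1-|\xi|\ge1-\frac{|u|^2}{|u+30|^2}\ge\Bigl(\frac{30}{7|u|}\Bigr)^2 .
\]
As $(30/7)^4>288$, we get $\sigma_{\min}(\widehat F)\ge(1-|\xi|)^2/6$. The lemma follows from $\|M^{-1}\|\le\kappa^2$.
\end{proof}

\subsection{The recurrence and its convergence}
Let $s>0$ and $0<\eta\le1/2$, and suppose that the nodes $u_1,\dots,u_\ell$ satisfy
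\begin{equation}\label{cluster}
|u_i-a/2-s|\le\eta s .
\end{equation}
Let $b(u)$ be a vector polynomial. We want $w^{(i)}=K(v(u_i))^{-1}b(u_i)$ for all $i$. Define $r\in(0,1/2)$, an affine map $u(\zeta)$ and points $\rho_i$ by
\begin{equation}\label{defr}
\frac1r=c_\kappa\Bigl((1+\eta)\ell+\frac{120}{s}\Bigr)+2,\qquad
u(\zeta)=\frac a2+\frac sr(1-\zeta),\qquad u(\rho_i)=u_i .
\end{equation}
By \eqref{cluster}, $|\rho_i-(1-r)|\le\eta r$, so $0<|\rho_i|<1$. Set
\[
\xi_0(\zeta)=h(u(\zeta))\prod_{i=1}^\ell\frac{\rho_i-\zeta}{1-\bar\rho_i\zeta},\qquad
\xi(\zeta)=\delta\,\frac{\xi_0(\zeta)}{\xi_0(0)} .
\]
Expand $F(\xi(\zeta),u(\zeta))=\sum_kF_k\zeta^k$ and $b(u(\zeta))=\sum_kb_k\zeta^k$. Each $F_k$ is a combination of $I$, $A^HA$ and $B^HB$ with known scalar coefficients, and $F_0=\delta(1-\delta^2)^2I$. The \emph{shared inner iteration} is
\begin{equation}\label{recurrence}
w_k=\frac{1}{\delta(1-\delta^2)^2}\Bigl(\delta b_k-\sum_{j<k}F_{k-j}w_j\Bigr),\qquad
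\tilde w^{(i)}=\sum_{k<T}\rho_i^kw_k .
\end{equation}
It needs only the vectors $A^H(Aw_j)$ and $B^H(Bw_j)$. It therefore takes at most $T$ complex steps and forms no cross-product matrix.

\begin{theorem}\label{thm:shared}
Let $(A,B)\in\PP$, assume \eqref{adist} and \eqref{cluster}, and put $b_{\max}=\max_{|\zeta|\le1}\|b(u(\zeta))\|$. For every $L'\ge0$, the iteration \eqref{recurrence} attains $\max_i\|\tilde w^{(i)}-w^{(i)}\|\le e^{-L'}b_{\max}$ with
\begin{equation}\label{sharedcost}
T\le\frac{1}{(1-\eta)r}\Bigl(L'+C\log\frac{\kappa(L'+2)}{ar}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Since $u(0)\ge s/r$ and $|\rho_i|\ge1-(1+\eta)r$, definition \eqref{defr} gives
\[
\log\frac1{|\xi_0(0)|}\le\frac{120r}{s}+\frac{\ell(1+\eta)r}{1-(1+\eta)r}
\le\frac{120/s+(1+\eta)\ell}{1/r-2}=\log\frac1\delta .
\]
Therefore $|\xi(\zeta)|\le|h(u(\zeta))|<1$ in the unit disc, where also ${\rm Re}\,u(\zeta)>a/2$. By the Schwarz--Pick lemma and $\xi(0)=\delta$, we have $1-|\xi(\zeta)|\ge(1-\delta)(1-|\zeta|)/2$. Lemma~\ref{lem:inv} now shows that
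\[
w(\zeta)=\delta\,F(\xi(\zeta),u(\zeta))^{-1}b(u(\zeta))
\]
is holomorphic in the disc, with $\|w(\zeta)\|\le C\kappa^4a^{-4}b_{\max}(1-|\zeta|)^{-2}$.

The Taylor coefficients of $w$ are the $w_k$ in \eqref{recurrence}, and $w(\rho_i)=w^{(i)}$ because $\xi(\rho_i)=0$. Cauchy's estimate on $|\zeta|=1-1/(k+2)$ gives $\|w_k\|\le C\kappa^4a^{-4}b_{\max}(k+2)^2$. Summing over $k\ge T$ and using $|\rho_i|\le1-(1-\eta)r$, we find
\[
\|\tilde w^{(i)}-w^{(i)}\|\le C\kappa^4a^{-4}r^{-3}(T+2)^2e^{-(1-\eta)rT}\,b_{\max},
\]
which implies \eqref{sharedcost}.
\end{proof}

The proof explains why the costs add. The gap is handled by the factor $h$, and each system by one Blaschke factor. Their contributions to $\log|\xi_0(0)|$ are summed in \eqref{defr}.

\section{The algorithms}\label{sec:4}
For real data, one complex step is two real steps, and we take real parts of approximations to real vectors. It therefore suffices to count complex steps.

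\subsection{Projection}\label{sec:41}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:proj}]
Let $\Pi_\psi$ be the spectral projector of $Z$ for the angles below $\psi$. If $\I=[\phi_-,\phi_+]$, then $\Pi=\Pi_{\phi_++\gamma/2}-\Pi_{\phi_--\gamma/2}$. A term with $\psi\notin(0,\pi/2)$ equals $0$ or $I$. So consider $\psi\in(0,\pi/2)$ at distance at least $\gamma/2$ from all angles. By \eqref{Kshift}, condition \eqref{adist} holds with $v_0=e^{2\ii\psi}$ and $a=\gamma/200$.

For an angle $\phi$ of the pair, put $p_\pm=e^{-2\ii(\psi\pm\phi)}$. Then $q_{\varrho v_0}(\sin^2\phi)=(1-\varrho/p_+)(1-\varrho/p_-)$. As $\varrho$ goes from $0$ to $1$, the argument of this product changes by $2\psi-\pi$ if $\phi<\psi$, and by $2\psi$ otherwise. Taking its logarithmic derivative gives
\begin{equation}\label{integral}
\mathbf 1_{\phi<\psi}=\frac{2\psi}\pi+\frac1\pi{\rm Im}\int_0^1\Phi(\varrho)\,d\varrho,\qquad
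\Phi(\varrho)=\frac1\varrho\Bigl(\frac{1-\varrho^2v_0^2}{q_{\varrho v_0}(\sin^2\phi)}-1\Bigr)=\sum_\pm\frac1{p_\pm-\varrho}.
\end{equation}

Since $|p_\pm|=1$ and $|p_\pm-1|\ge\gamma/2$, we have $|p_\pm-\varrho|\ge\max\{1-\varrho,\gamma/4\}$. Split $[0,1]$ at the points $1-2^{-j}$, $j=1,\dots,J=\lceil\log_2(4/\gamma)\rceil$. The distance of each piece from $p_\pm$ is at least its length. Comparison with the Taylor polynomial at the midpoint shows that $g$-point Gauss quadrature has error at most $4^{1-g}$ on each piece.

Passing from the $M$-norm to the 2-norm costs a factor $\kappa$. As $\eps\le\gamma/\kappa$, some $g\le CL$ makes the quadrature error in $\Pi_\psi$ at most $\eps/4$. There are $N_q\le CL\log(1/\gamma)$ nodes $\varrho_i$. They satisfy $\varrho_i\ge c/g^2$, and the weights are positive with sum one.

It remains to compute $q_v(Z)^{-1}b=K(v)^{-1}Mb$ for $v=\varrho_iv_0$ and $v=\varrho_i\bar v_0$, with error $c\eps\|b\|/g^2$. The two families are treated alike. Let $u_i\ge a$ solve $y(u_i)=\varrho_i^{-1/4}-1$, so that $v(u_i)=\varrho_iv_0$. For $s=3^ja$, $j\ge0$, let group $j$ consist of the $\ell_j$ nodes with $s/2\le u_i-a/2<3s/2$. Apply Theorem~\ref{thm:shared} to each nonempty group with $\eta=1/2$, $b(u)\equiv Mb$ and $L'\le CL$. Group $j$ takes at most $C\kappa L(\ell_j+3^{-j}/a)$ steps. The sum over $j$ is at most $C\kappa L(N_q+1/\gamma)$.
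\end{proof}

\subsection{Extraction and correction}
In the rest of this section, $\OO(\cdot)$ depends only on $\kappa,\gamma,\ell,\vartheta$. Write $\lambda_i=\sin^2\phi_i$. We may assume $n>\ell$.

A \emph{Ritz basis} $\widetilde X=[\tilde x_1,\dots,\tilde x_\ell]$ of a subspace satisfies $\widetilde X^HM\widetilde X=I$ and $\widetilde X^HA^HA\widetilde X=\Theta=\diag(\theta_i)$. We write $\theta_i=\sin^2\tilde\phi_i$. Such a basis is obtained from two thin QR factorizations and a small GSVD \cite{huangjia}. Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of $\spn(M\widetilde X)$. Then $(AQ,BQ)\in\PP$. The correction equations, with all $\ell$ Ritz vectors projected out, are
\begin{equation}\label{correction}
Q^H(A^HA-\theta_iM)Q\,\hat t_i=-Q^Hr_i,\qquad r_i=(A^HA-\theta_iM)\tilde x_i,\qquad t_i=Q\hat t_i .
\end{equation}
In computations only the projector $QQ^H$ is needed.

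The operator $Z$ is self-adjoint in the $M$-inner product. In the $M$-orthogonal decomposition $\spn\widetilde X\oplus\spn Q$, write
\[
Z=\begin{bmatrix}\Theta&E^*\\E&Z_\perp\end{bmatrix}.
\]
Here $Z_\perp$ represents the operator \eqref{defZ} of $(AQ,BQ)$. Call $\widetilde X$ \emph{$e$-accurate} if $\|E\|_M\le e$ and $|\theta_i-\lambda_i|\le e$ for $i=1,\dots,\ell$. The next lemma is the usual quadratic convergence of an inexact Newton step, in the form that we need.

\begin{lemma}\label{lem:outer}
There are $e_0>0$ and $C_1\ge1$, depending only on $\kappa,\gamma,\ell,\vartheta$, with the following properties for $e\le e_0$ and $e$-accurate $\widetilde X$.

{\rm(i)} Each eigenvalue of $Z_\perp$ is within $e$ of an unwanted eigenvalue of $Z$, and $\sin\angle(\tilde x_i,x_i)\le C_1e$.

{\rm(ii)} If $e^2\le\omega\le e$, $\tilde t_i\in\spn Q$ and $\|\tilde t_i-t_i\|\le\omega$, then the suitably ordered Ritz basis of $\spn\{\tilde x_i+\tilde t_i\}$ is $C_1\omega$-accurate.
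\end{lemma}

\begin{proof}
For angles in $[0,\pi/2]$ we have $|\sin^2\phi-\sin^2\phi'|\ge\sin^2(\phi-\phi')$. So each wanted $\lambda_i$ has distance at least $g_0=\sin^2\vartheta$ from all other eigenvalues of $Z$. Weyl's theorem matches the eigenvalues of $\Theta\oplus Z_\perp$ with those of $Z$ to within $e$. If $2e<g_0$, it must match $\theta_i$ with $\lambda_i$, which proves the first assertion. The bound $\|(Z-\theta_i)\tilde x_i\|_M\le e$ gives $\sin\angle(\tilde x_i,x_i)\le\kappa e/(g_0-e)$.

Equation \eqref{correction} says that $(Z_\perp-\theta_i)t_i=-E\tilde x_i$. Thus $\|t_i\|_M=\OO(e)$ and $(Z-\theta_i)(\tilde x_i+t_i)=E^*t_i$. The vectors $z_i=\tilde x_i+\tilde t_i$ therefore satisfy $\|(Z-\theta_i)z_i\|_M=\OO(\omega)$, and their $M$-Gram matrix is at least $I$. It follows that the new off-diagonal block $E_+$ has norm $\OO(\omega)$, and that each $\theta_i$ is within $\OO(\omega)$ of a new Ritz value. For small $e_0$, each wanted $\lambda_i$ thus has its own new Ritz value within $g_0/4$. Weyl's theorem improves this distance to $\|E_+\|_M$, as above.
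\end{proof}

\subsection{The JD type algorithm and its cost}
Algorithm~\ref{alg} uses $e_0$ and $C_1$ from Lemma~\ref{lem:outer}. We decrease $e_0$ when necessary, and in particular assume $C_1\sqrt{e_0}\le1/2$.

\begin{algorithm}[htbp]
\caption{A JD type GSVD algorithm with shared inner iterations.}\label{alg}
\begin{algorithmic}[1]
\STATE Project $\ell$ Gaussian vectors as in Section~\ref{sec:41}. Extract a Ritz basis $\widetilde X$ of their span, and set $k=0$.
\WHILE{$e_k>\eps/C_1$}
\STATE Set $\omega_k=\max\{e_k^2,\eps/C_1^2\}$ and group the Ritz angles as described below.
\STATE For each group, solve its equations \eqref{correction} with error $\omega_k$ by one run of \eqref{recurrence}.
\STATE Extract the Ritz basis of $\spn\{\tilde x_i+\tilde t_i\}$. Set $e_{k+1}=C_1\omega_k$ and $k=k+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:gsvd}(i)]
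\emph{The start.} Let $G$ be an $n\times\ell$ Gaussian matrix and $X_\ell=[x_1,\dots,x_\ell]$. Then $\Pi G=X_\ell(X_\ell^HMG)$, and the singular values of $X_\ell^HM$ lie in $[1-\delta,1+\delta]$. With probability at least $0.9$, we have $\|(X_\ell^HMG)^{-1}\|=\OO(1)$ and $\|G\|_F=\OO(\sqrt n)$. Projection with accuracy a sufficiently small multiple of $n^{-1/2}$ then yields an $e_0$-accurate basis, in $\OO(\log^2n)$ steps. We work on this event, and stop the algorithm in any case when the budget \eqref{upper} is spent.

\emph{The outer iterations.} By Lemma~\ref{lem:outer}, the $k$-th basis is $e_k$-accurate and the output has the required accuracy. Since $\eps/C_1\le e_{k+1}\le\max\{e_k^{3/2},\eps/C_1\}$, there are $\OO(\log L)$ outer iterations, and
\begin{equation}\label{telescope}
\sum_k\log\frac{e_k}{\omega_k}=\sum_k\log\frac{C_1e_k}{e_{k+1}}\le L+\OO(\log L).
\end{equation}
Each extraction takes $\OO(1)$ steps.

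\emph{The groups.} Let $\eta=\min\{1/2,(\ell\gamma)^{-1/2}\}$. For $\psi\in\I=[\phi_-,\phi_+]$, put
\[
a(\psi)=\bigl(\gamma+\min\{\psi-\phi_-,\phi_+-\psi\}\bigr)/200 .
\]
From each endpoint of $\I$, move toward the midpoint in increments $\eta a(\psi)/4$, without passing it. Call the points visited $\psi_j$, and put $a_j=a(\psi_j)$. Along each of the two sequences, $a_j$ grows by the factor $1+\eta/800$. Hence
\begin{equation}\label{suma}
\sum_j1/a_j\le C/(\eta\gamma).
\end{equation}
Every point of $\I$ is within $\eta a_j/4$ of some $\psi_j$. For small $e_0$, every Ritz angle is thus within $\eta a_j/2$ of some $\psi_j$, and we assign it to one such group. Also, by Lemma~\ref{lem:outer}(i), all angles of $(AQ,BQ)$ are then at distance at least $100a_j$ from $\psi_j$. So this pair satisfies \eqref{adist} with $v_0=e^{2\ii\psi_j}$ and $a=a_j$.

\emph{The inner iterations.} For $\tilde\phi_i$ in group $j$, set
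\[
y_i=e^{-\ii(\tilde\phi_i-\psi_j)/2}-1,\qquad u_i=y_i/2+(a_j^2+y_i^2/4)^{1/2}.
\]
Then $y(u_i)=y_i$, $v(u_i)=e^{2\ii\tilde\phi_i}$ and $|u_i-a_j|\le|y_i|\le\eta a_j/4$. Thus \eqref{cluster} holds with $s=a_j/2$. Let $b(u)$ be the Lagrange interpolant of the values $b(u_i)=-4e^{2\ii\tilde\phi_i}Q^Hr_i$. By \eqref{Kshift}, applied to $(AQ,BQ)$, we have $w^{(i)}=\hat t_i$.

For small $e_0$ the nodes have mutual distances at least $c\vartheta$. Since $\|r_i\|=\OO(e_k)$ and $|u(\zeta)|=\OO(1)$ on the disc, $b_{\max}=\OO(e_k)$. So Theorem~\ref{thm:shared} applies with $L'=\log(e_k/\omega_k)+\OO(1)$. Summing \eqref{sharedcost} over the nonempty groups and using \eqref{defr} and \eqref{suma}, we see that outer iteration $k$ takes at most
\[
c_\kappa\Bigl((1+4\eta)\ell+\frac{C}{\eta\gamma}\Bigr)\log\frac{e_k}{\omega_k}+\OO(\log L)
\]
steps. By the choice of $\eta$, the expression in parentheses is at most $(\sqrt\ell+C/\sqrt\gamma)^2$. Now \eqref{telescope} gives \eqref{upper}.
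\end{proof}

\section{Lower bounds}\label{sec:5}

\subsection{Reduction to reachable subspaces}
Random rotations are used in \cite{chewi,dem} to reduce adaptive algorithms to block Krylov algorithms. We need a version in which each product adds only one useful direction.

Fix integers $k,T\ge1$, a matrix $R\in\mathbb R^{d\times d}$, a unit vector $\mathbf c\in\mathbb R^d$ and an integer $N\ge160kdT$. Put
\[
n_0=dN,\qquad R_0=R\otimes I_N,\qquad \mathcal E=\F^d\otimes\spn\{\mathbf e_1,\dots,\mathbf e_k\},
\]
where the $\mathbf e_i$ are coordinate vectors. A subspace $\K_T\subset\mathcal E$ is \emph{reachable} if it arises from a chain
\[
\K_0=\spn\{\mathbf c\otimes\mathbf e_i:i\le k\},\qquad
\K_{t+1}=\K_t+\spn\{R_0^HR_0z_t\},\quad z_t\in\K_t .
\]
Fix orthonormal $\mathbf c_1,\dots,\mathbf c_k\in\F^{n_0}$. Let $U$ and $V$ be independent Haar orthogonal or unitary matrices, with $V$ conditioned on $V(\mathbf c\otimes\mathbf e_i)=\mathbf c_i$ for $i\le k$. Define $\mathbf R=UR_0V^H$.

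\begin{lemma}\label{lem:hide}
Let $y_1,\dots,y_k\in\mathcal E$ satisfy $\max_j\dist(y_j,\K_T)\ge\Delta$ for every reachable $\K_T$. Suppose that an algorithm performs at most $T$ products with each of $\mathbf R$ and $\mathbf R^H$, and returns vectors $\hat x_j$ and orthogonal projectors $P_j$ of rank greater than $k+2T$. Then, with probability at least $0.9$,
\[
\max_j\|P_j(Vy_j-\hat x_j)\|\ge c\Delta/\sqrt{n_0}.
\]
\end{lemma}

\begin{proof}
Condition on the random choices of the algorithm. We sample $U$ and $V$ as they are needed. At any time, $V$ has been fixed on a subspace $\X$ and $U$ on a subspace $\mathcal U$, and both are conditionally Haar on the complements. Initially $\X=\K_0$ and $\mathcal U=\{0\}$.

Consider a query $\mathbf Rx$. If $x$ has a component orthogonal to $V\X$, then $V^H$ maps that component to a uniformly random direction in $\X^\perp$. We realize this direction by projecting a new standard Gaussian vector onto $\X^\perp$, and add that vector to $\X$. We then add $R_0V^Hx$ to $\mathcal U$ and extend $U$ using independent randomness. A query $\mathbf R^Hu$ is treated symmetrically. At the end $\dim\X\le k+2T$.

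Draw the $2T$ Gaussian vectors in advance. Each consists of $d$ blocks in $\F^N$. These blocks span a uniformly random subspace $\mathcal S\subset\F^N$ of dimension $2dT$. The space $\G=\F^d\otimes\mathcal S$ contains the Gaussian vectors and is invariant under $R_0$ and $R_0^H$.

After $t$ products with $\mathbf R^H$, there is a chain as above with
\[
\X\subset\K_t+\G,\qquad \mathcal U\subset R_0\K_t+\G .
\]
Indeed, a product with $\mathbf R$ preserves both inclusions. For a product $\mathbf R^Hu$, we have $U^Hu\in R_0z_t+\G$ for some $z_t\in\K_t$, so the vector added to $\X$ lies in $R_0^HR_0z_t+\G$. Thus finally $\X\subset\K_T+\G$ for a reachable $\K_T$.

Let $P_{\mathcal S}$ be the orthogonal projector onto $\mathcal S$. The expectation of $\sum_{i\le k}\|P_{\mathcal S}\mathbf e_i\|^2$ is $2kdT/N\le1/80$, so this sum is at most $1/4$ with probability at least $0.95$. On that event $\dist(x,\G)\ge\|x\|/2$ for all $x\in\mathcal E$. Hence $\dist(y_j,\X)\ge\Delta/2$ for some $j$.

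Now condition on everything sampled so far. This determines $j$, $P_j$ and $\hat x_j$. The vector $Vy_j$ is a fixed vector plus $\dist(y_j,\X)$ times a uniformly random unit vector $w\in(V\X)^\perp$. By the rank assumption, the range of $P_j$ contains a unit vector $z\in(V\X)^\perp$. The density of ${\rm Re}\,z^Hw$ is at most $C\sqrt{n_0}$. Therefore $|z^H(Vy_j-\hat x_j)|\ge c\Delta/\sqrt{n_0}$ with conditional probability at least $0.95$.
\end{proof}

The next lemma uses a chain matrix of the kind familiar from \cite{nemirovsky}. A determinant shows that the progress made by one product has to be divided among the $k$ right-hand sides. Let $S$ denote the lower shift.

\begin{lemma}\label{lem:det}
Let $0<\mu<1$, $d=T+2$, $R=I-\mu S$, $\mathbf c=\mathbf e_1$ and $\mathbf g=(1,\mu,\dots,\mu^{d-1})^H$. Then $R^HR\mathbf g=\mathbf c$, and every reachable $\K_T$ satisfies
\[
\sum_{i=1}^k\dist^2(\mathbf g\otimes\mathbf e_i,\K_T)\ge k\,\mu^{2+2T/k}.
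\]
\end{lemma}

\begin{proof}
We have $R\mathbf g=\mathbf e_1=R^H\mathbf e_1$. Vectors in $\K_t$ use only the first $t+1$ coordinates of $\F^d$. So we may embed $\F^d$ in the space of square summable sequences, where $S^HS=I$ and
\[
R_0^HR_0z_t=(1+\mu^2)z_t-\mu(S+S^H)z_t .
\]
Here $S$ acts on the first tensor factor. Applying $S^H$ gives a combination of $z_t$, $S^Hz_t$ and $(S^H)^2z_t$. Since $S^H\K_0=\{0\}$, induction yields $S^H\K_{t+1}\subset\K_t$.

Let $\mathbf g_\infty=(\mu^j)_{j\ge0}$. Any $x\in\spn\{\mathbf g_\infty\otimes\mathbf e_i\}$ satisfies $S^Hx=\mu x$, and so
\[
\mu\dist(x,\K_t)=\dist(S^Hx,\K_t)\le\dist(x,\K_{t+1}).
\]
Let $G_t$ be the $k\times k$ Gram matrix of the components of $\mathbf g_\infty\otimes\mathbf e_i$ orthogonal to $\K_t$. The last inequality says $G_{t+1}\succeq\mu^2G_t$. Moreover, $G_t-G_{t+1}$ has rank at most one. Therefore $\det G_{t+1}\ge\mu^2\det G_t$.

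Since $G_0=\mu^2(1-\mu^2)^{-1}I$, the arithmetic-geometric mean inequality gives ${\rm tr}\,G_T\ge k\mu^{2+2T/k}/(1-\mu^2)$. Replacing $\mathbf g_\infty$ by $\mathbf g$ subtracts $k\mu^{2d}/(1-\mu^2)$, and $\mu^{2d}\le\mu^{4+2T/k}$. This proves the lemma.
\end{proof}

\subsection{The cost of the components and of the gap}

\begin{proposition}\label{prop:ell}
Let $\vartheta\le\gamma/\ell$. If an algorithm solves the partial GSVD problem in $T\ge1$ steps for all $n\le C\ell T^3$, then
\[
L\le\frac{T}{c_\kappa\ell}+C\log(2\ell T).
\]
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:det} with $k=\ell$, $\mu=\delta$ and $N=160kdT$. Set $\phi_i=\pi/12+(i-1)\vartheta$, $\sigma_i=\tan\phi_i$ and
\[
A=\sum_{i=1}^\ell\sigma_i\mathbf c_i\mathbf c_i^H,\qquad B=\mathbf R,\qquad \I=[\pi/12,\pi/6].
\]
Then $\sigma_i^2\le1/3\le\delta$. The matrix $M$ is unitarily similar to a direct sum of blocks $R^HR$ and $R^HR+\sigma_i^2\mathbf e_1\mathbf e_1^H$. We have $R^HR\succeq(1-\delta)^2I$ and
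\[
(1+\delta)^2I-R^HR\succeq\delta(2I+S+S^H)\succeq\delta\,\mathbf e_1\mathbf e_1^H .
\]
Hence $(A,B)\in\PP$.

The vector $x=V(\mathbf g\otimes\mathbf e_i)$ satisfies $B^HBx=\mathbf c_i$ and $A^HAx=\sigma_i^2\mathbf c_i$. So it is a right generalized singular vector with angle $\phi_i$, and its norm is at most $\sqrt d$. All other angles are zero.

Apply Lemma~\ref{lem:hide} with $y_i=\mathbf g\otimes\mathbf e_i$, $\hat x_i=0$, and $P_i$ the projector onto the orthogonal complement of the output $\tilde x_i$. The event in that lemma intersects the event of success. Thus $c\delta^{1+T/\ell}\le\eps\sqrt{dn_0}$, and we take logarithms.
\end{proof}

\begin{proposition}\label{prop:gap}
Suppose that an algorithm takes $T\ge1$ steps and solves either the projection problem for all $n\le CT^3$, or the partial GSVD problem with $\vartheta\le\gamma/\ell$ for all $n\le CT^3+\ell$. Then
\[
L\le C\gamma T/\kappa+C\log(\kappa T/\gamma).
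\]
\end{proposition}

\begin{proof}
Put $\nu=(1-\delta)^2$, $\nu'=10\gamma\nu$ and $\Omega=[0,\nu-\nu']\cup[\nu+\nu',1]$. Let $P$ be the best uniform approximation of degree at most $T$ to $1/(t-\nu)$ on $\Omega$, and let $E_T$ be its error.

We use the trigonometric Remez inequality \cite[Section 5.1]{borwein}: a real trigonometric polynomial of degree $j$ that is bounded by one outside a subset of $[-\pi,\pi)$ of measure $s\le\pi/2$ is bounded by $e^{Cjs}$ everywhere. The polynomial $1-(t-\nu)P(t)$ equals one at $\nu$ and is bounded by $E_T$ on $\Omega$. Under $t=\sin^2(\chi/2)$, the gap of $\Omega$ corresponds to a set of measure at most $60\gamma\sqrt\nu\le\pi/2$. Since $\sqrt\nu\le2/\kappa$, we get $E_T\ge e^{-C\gamma T/\kappa}$.

By the alternation theorem, some signed measure of total variation one on points $t_1,\dots,t_{T+2}\in\Omega$ annihilates the polynomials of degree at most $T$ and integrates $1/(t-\nu)$ to $E_T$. Let $m_j$ be the absolute values of its weights. By the Cauchy--Schwarz inequality, all such polynomials have distance at least $E_T$ from $1/(t-\nu)$ in the least squares norm with weights $m_j$.

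Let $d=T+3$, $t_d=\nu+\nu'$, $k=1$, $N=160dT$ and
\[
R=\diag(\sqrt{t_j}),\qquad
\mathbf c=\tfrac12(\sqrt{m_1},\dots,\sqrt{m_{T+2}},\sqrt3)^H,\qquad
y=(R^2-\nu I)^{-1}\mathbf c .
\]
Then $\|y\|\le1/\nu'$ and $\mathbf c^Hy\ge1/(2\nu')$. Each reachable subspace lies in a Krylov subspace of degree $T$, so $\dist(y\otimes\mathbf e_1,\K_T)\ge E_T/2$. Define
\[
A=\Bigl(\nu I+\frac{\mathbf c_1\mathbf c_1^H}{\mathbf c^Hy}\Bigr)^{1/2},\qquad B=\mathbf R,\qquad x=V(y\otimes\mathbf e_1).
\]
The eigenvalues of $M$ lie in $[\nu,\nu+2\nu'+1]\subset[(1-\delta)^2,(1+\delta)^2]$. Also $A^HAx=B^HBx=\nu x+\mathbf c_1$, so $x$ has angle $\pi/4$.

Without the rank-one term, the angles satisfy $\cot^2\phi=t_j/\nu$ and hence $|\phi-\pi/4|\ge2\gamma$. By interlacing, $\pi/4$ is simple and is the only angle of $(A,B)$ with $|\phi-\pi/4|<2\gamma$. So $\I=[\pi/4,\pi/4+\gamma]$ is $\gamma$-isolated.

For the partial GSVD, append $\ell-1$ known scalar blocks $(\sin\phi,\cos\phi)$ with $\phi=\pi/4+i\vartheta$, $1\le i<\ell$. The first $n_0$ coordinates of a successful output span a subspace within $\eps/\nu'$ of $x$. Let $P_1$ project onto its complement, and let $\hat x_1=0$.

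For the projection, take $b=\mathbf c_1$. Then $\Pi b=\alpha x$, where
\[
\alpha=\frac{x^HM\mathbf c_1}{x^HMx}=\frac{2(\nu\mathbf c^Hy+1)}{x^HMx}\ge\frac{\nu'^2}{2}
\]
does not depend on $U$ and $V$. Let $\hat x_1$ be the output divided by $\alpha$, and let $P_1=I$.

In both cases Lemma~\ref{lem:hide} gives $E_T\le C\eps\sqrt{n_0}/\nu'^2$, which proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gsvd}(ii)]
We may assume $T=\OO(L)$, since otherwise there is nothing to prove. The instances in Propositions~\ref{prop:ell} and \ref{prop:gap} then have $n=\OO(L^3)\le L^4$, and the logarithmic terms are $\OO(\log L)$.
\end{proof}

\subsection{The squared logarithm}
We now show that a single vector $f(Z)b$ can contain parts of the solutions of many linear systems. Their number is governed by a Loewner matrix, whose entries are the divided differences $f[\lambda,\lambda']=(f(\lambda)-f(\lambda'))/(\lambda-\lambda')$.

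\begin{proposition}\label{prop:loewner}
Let $\lambda_1,\dots,\lambda_k,\lambda'_1,\dots,\lambda'_k\in[1/4,3/4]$ be distinct, and let $0<g\le1/4$. Let $f$ be holomorphic, bounded by one and real at real points on the union of the open discs of radius $g$ about these points and $0$. Suppose that
\[
\sigma_{\min}\bigl((f[\lambda_i,\lambda'_j])_{i,j}\bigr)\ge\eps^{1/4}
\qquad\text{and}\qquad L\ge C_2\log(k\kappa/g),
\]
where $C_2$ is a sufficiently large absolute constant. Then computing $f(Z)b$ with error $\eps\|b\|$ on $\PP$ takes at least $c_\kappa kL/10$ steps. This holds even if $n\le(k\kappa L)^C$ and all eigenvalues of $Z$ are within $g/4$ of the centers of the discs.
\end{proposition}

\begin{proof}
Suppose that $T$ steps suffice, with $1\le T<c_\kappa kL/10$. Use Lemma~\ref{lem:det} with $\mu=\delta^2$ and $N=160k^2dT$. Split the identity of order $n_0$ into coordinate projectors $P_1,\dots,P_k,P'_1,\dots,P'_k$ of equal rank. This rank exceeds $k+2T$. Choose $\mathbf c_j$ in the range of $P'_j$. Put $\eta=\eps^{1/4}$ and
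\[
D=\sum_i(\lambda_iP_i+\lambda'_iP'_i),\qquad J=(I-D)^{1/2},\qquad W=\mathbf R^H\mathbf R .
\]
The instance is
\[
A=\begin{bmatrix}D^{1/2}&0\\0&0\end{bmatrix},\qquad
B=\begin{bmatrix}J&\eta I\\0&\mathbf R\end{bmatrix},\qquad
b=\begin{bmatrix}b_1\\0\end{bmatrix},\qquad b_1=\frac1{\sqrt k}\sum_j\mathbf c_j .
\]
For $\eta=0$, the singular values of the stacked matrix would lie in $[1-\delta^2,1+\delta^2]$. The assumption on $L$ gives $\eta\le\delta-\delta^2$ and $\eta^2\kappa^2\le g/8$. In particular $(A,B)\in\PP$.

We have
\[
M=\begin{bmatrix}I&\eta J\\ \eta J&\eta^2I+W\end{bmatrix},\qquad\|W^{-1}\|\le\kappa^2 .
\]
So $Z$ is block lower triangular. Its second diagonal block is zero, and its first is
\[
Z_1=\bigl(I-\eta^2J(\eta^2I+W)^{-1}J\bigr)^{-1}D=D+\eta^2JW^{-1}JD+E_1,\qquad\|E_1\|\le C\eta^4\kappa^4 .
\]
Moreover, $\|Z_1-D\|\le2\eta^2\kappa^2\le g/4$. As $D$ is Hermitian, this proves the assertion about the eigenvalues.

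The first block of $f(Z)b$ is $f(Z_1)b_1$. Write $f(Z_1)$ as a Cauchy integral over the boundary of the union of the discs of radius $g/2$. This contour has length at most $Ckg$. Expanding the resolvent about $D$ to first order, and using $P_if(D)b_1=0$, we obtain
\begin{equation}\label{firstorder}
\Bigl\|P_if(Z_1)b_1-\frac{\eta^2}{\sqrt k}P_i\sum_j\Lambda_{ij}W^{-1}\mathbf c_j\Bigr\|\le\frac{Ck\eta^4\kappa^4}{g^2},
\end{equation}
where
\[
\Lambda_{ij}=\sqrt{1-\lambda_i}\;f[\lambda_i,\lambda'_j]\,\sqrt{1-\lambda'_j}\;\lambda'_j,
\qquad\sigma_{\min}(\Lambda)\ge\eps^{1/4}/16 .
\]

Since $W^{-1}\mathbf c_j=V(\mathbf g\otimes\mathbf e_j)$, the sum in \eqref{firstorder} is $Vy_i$ with $y_i=\sum_j\Lambda_{ij}\,\mathbf g\otimes\mathbf e_j$. For every reachable subspace, Lemma~\ref{lem:det} gives
\[
\sum_i\dist^2(y_i,\K_T)\ge\sigma_{\min}^2(\Lambda)\,k\,\delta^{4+4T/k}.
\]
Let $\hat x$ be the first block of the output, multiplied by $\sqrt k/\eta^2$. If the algorithm succeeds, then \eqref{firstorder} and $\eta^2=\sqrt\eps$ give $\|P_i(Vy_i-\hat x)\|\le Ck^{3/2}\kappa^4g^{-2}\sqrt\eps$ for all $i$. By Lemma~\ref{lem:hide},
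\[
\eps^{1/4}\delta^{2+2T/k}\le C\sqrt{n_0}\,k^{3/2}\kappa^4g^{-2}\sqrt\eps .
\]
Here $n_0\le Ck^2T^3$ and $T\le\kappa kL$. Taking logarithms, we find
\[
\frac{2T}{c_\kappa k}\ge\frac L4-C\log\frac{k\kappa L}{g}\ge\frac L5
\]
if $C_2$ is large enough. This contradicts $T<c_\kappa kL/10$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:proj}]
Take $C_0$ large. If $T\le\kappa L/\gamma$, the logarithmic term in Proposition~\ref{prop:gap} is at most $L/2$. Hence $T\ge c\kappa L/\gamma$ in all cases.

For the second term of \eqref{projcost}, take $\I=[\pi/4,\pi/2]$. Let $f(z)=1$ for ${\rm Re}\,z>1/2$ and $f(z)=0$ for ${\rm Re}\,z<1/2$. Set
\[
k=\Bigl\lfloor\frac{L}{50}\log\frac1{8\gamma}\Bigr\rfloor,\qquad
h=\frac1k\log\frac1{8\gamma}\le1,\qquad t_j=2\gamma e^{jh}\in[2\gamma,\tfrac14]\quad(1\le j\le k),
\]
and take $\lambda_j=\frac12+t_j$, $\lambda'_j=\frac12-t_j$ and $g=\gamma$. For the instances of Proposition~\ref{prop:loewner}, every eigenvalue of $Z$ has distance at least $\gamma$ from $1/2$. So every angle has distance at least $\gamma$ from $\pi/4$. Thus $\I$ is $\gamma$-isolated and $f(Z)=\Pi$.

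The Loewner matrix has entries
\[
\frac1{t_i+t_j}=\frac{{\rm sech}((i-j)h/2)}{2\sqrt{t_it_j}} .
\]
The numerators form a Toeplitz matrix. By Poisson summation, its symbol is
\[
\sum_{j\in\mathbb Z}{\rm sech}\Bigl(\frac{jh}2\Bigr)e^{\ii j\chi}
=\frac{2\pi}h\sum_{j\in\mathbb Z}{\rm sech}\frac{\pi(\chi+2\pi j)}h\ge e^{-\pi^2/h},\qquad|\chi|\le\pi .
\]
Since $t_j\le1/4$ and $1/h\le L/50$, the smallest singular value of the Loewner matrix is at least $e^{-\pi^2L/50}\ge\eps^{1/4}$. The condition on $L$ in Proposition~\ref{prop:loewner} holds for large $C_0$. Therefore $T\ge c_\kappa kL/10\ge c\kappa L^2\log(1/\gamma)$. The larger of the two lower bounds is at least half their sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
If $f$ is rational, then $f(Z)$ is a constant times a fixed number of factors $Z-zI$ and $(Z-z'I)^{-1}$ with $z'\notin[0,1]$. Each factor needs one solve with $M$ or with $A^HA-z'M$. The condition numbers of these matrices are bounded in terms of $\kappa$ and $f$. Conjugate gradients on the normal equations therefore gives $T_f(\eps)=\OO(L)$.

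Let $f$ be nonrational. Fix $k$ and distinct $\lambda'_1,\dots,\lambda'_k\in[1/4,1/2)$. The functions $f[\,\cdot\,,\lambda'_j]$ are linearly independent on $(1/2,3/4]$. Otherwise
\[
f(\lambda)\sum_j\frac{a_j}{\lambda-\lambda'_j}=\sum_j\frac{a_jf(\lambda'_j)}{\lambda-\lambda'_j}
\]
for some $a_j$ not all zero, and $f$ would be rational. So there are $\lambda_1,\dots,\lambda_k\in(1/2,3/4]$ for which the Loewner matrix is nonsingular. After scaling $f$ and choosing $g$ small, Proposition~\ref{prop:loewner} applies for all small $\eps$. Thus $\liminf_{\eps\to0}T_f(\eps)/L\ge c_\kappa k/10$ for every $k$.
\end{proof}

\section{Conclusions}\label{sec:6}
Correction equations with distinct shifts can share one inner iteration that uses only products with $A$, $B$ and their adjoints. For simple, separated values in a known isolated window, this gives the optimal high-accuracy cost $\Theta(\kappa(\ell+1/\gamma)L)$ of a partial GSVD. For the projection problem, the same recurrence attains the optimal order \eqref{projcost}. The squared logarithm in that bound is unavoidable, although it is absent from the cost of a fixed number of components.

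These are worst-case counts of matrix-vector products in exact arithmetic. Our absolute constants are large, and the lower order term in \eqref{upper} grows as $\vartheta$ decreases. We have not implemented the recurrence or studied its behavior under rounding errors. The exact coefficient of $\kappa/\gamma$ remains open, as does the question whether the factor two for real data can be removed.

\end{document}
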